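\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Real}{\mathbb R}
\newcommand{\ca}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remarktemp}{Remark}
\newenvironment{remark}{\begin{remarktemp}\upshape}{\hfill$\triangleleft$\end{remarktemp}}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\triangleleft$\medskip}

\title{Rate and Dimension of Exponentially Stable Sets\\ Containing a Non-Hyperbolic Attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attractor which is not exponentially stable can be enlarged to a compact set which is. We study the infimum $d(\lambda)$ of the box dimensions of the enlargements that are exponentially stable with rate $\lambda$. The attractor is any compact, invariant, asymptotically stable set of a smooth vector field on $\Real^m$, other than a finite set which already has that rate. If $\lambda$ is at least the strongest Lyapunov contraction rate, we prove that $d(\lambda)=\max\{1,m-\rho/\lambda\}$, where $\rho$ is the rate at which a neighborhood of the attractor loses volume. For all rates we give two-sided bounds, which coincide when no Lyapunov exponent is positive. If the rate is left free, the infimum is at most the larger of one and the Lyapunov dimension. The enlargements add only countably many trajectories to the attractor.
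\end{abstract}

\section{Introduction}

High-gain output feedback gives asymptotic results most readily when the zero dynamics of the plant are exponentially stable, because they then have a linear gain with respect to the output (see \cite{TP}). Marconi, Praly and Isidori \cite{MPI} found a way to dispense with this hypothesis and still obtain a locally Lipschitz regulator. They replace the attractor $\ca$ of the zero dynamics by a larger compact set $\cR$ which is exponentially stable, and they ask an internal model of the kind studied in \cite{MPI07,IPM} to reproduce the coupling term on all of $\cR$. Such a set always exists \cite[Lemma 1]{MPI}; any small forward invariant neighborhood of $\ca$ will do. A neighborhood, however, has the dimension of the whole state space, even if $\ca$ is a point. Since the regulator has to store the coupling term on $\cR$, it is natural to ask how small $\cR$ can be, and how the answer depends on the rate of convergence.

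The closest earlier work is the theory of {\em exponential attractors} of Eden, Foias, Nicolaenko and Temam \cite{EFNT} (see also \cite{EMZ,Pra} and the survey \cite{Zel}). These are forward invariant compact sets of finite dimension which attract bounded sets exponentially fast. They are built by adding to the attractor the trajectories of finer and finer finite nets, an idea which we also use. Their dimension was related to Lyapunov exponents in \cite{EFN}, in the line of the bounds for the attractor itself due to Douady and Oesterl\'e \cite{DO} and Hunt \cite{Hunt} (see also \cite{Gel}). That theory covers infinite-dimensional systems, which we do not treat, but it does not answer the question above. An exponential attractor need not be exponentially {\em stable}: the distance from it is not bounded in proportion to the initial distance, and so no linear gain follows. Moreover, the theory gives upper estimates rather than the least dimension for a given rate, and the usual passage from a time-$T$ map to the flow adds one to these estimates.

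In this paper we construct exponentially stable sets of small dimension and prove matching lower bounds in two regimes. Consider a compact invariant asymptotically stable set of a smooth system in $\Real^m$, and leave aside finite sets that need no enlargement. For every rate $\lambda$ at or above the strongest Lyapunov contraction rate, the infimum of the dimensions is exactly $\max\{1,m-\rho/\lambda\}$, where $\rho$ is the rate of volume decay of a neighborhood. No hyperbolicity or genericity is assumed. If no Lyapunov exponent is positive, as for a non-hyperbolic stable equilibrium, we determine the infimum at every rate. In the remaining cases we give upper and lower bounds. A planar example shows that stability can be much more costly than attraction: the attractor is an exponential attractor of dimension one, while every exponentially stable set containing it has dimension close to two.

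Section \ref{SecFrame} states the main results and Section \ref{SecDig} explains the obstacles to proving them. Section \ref{SecApp} draws some consequences. The construction is carried out in Section \ref{SecCons}, and Section \ref{SecEx} treats the Lorenz system and the planar example. The proofs of the two theorems are completed in the appendices.\\[2mm]
{\bf Notation.} We write $|\cdot|$ for Euclidean and induced norms, $|z|_{\cR}$ for the distance of $z$ from $\cR$, $\Ball(x,r)$ for a closed ball, and $a_+=\max\{a,0\}$. The least number of balls of radius $\epsilon$ covering $\cR$ is $N(\cR,\epsilon)$, and
\[
\dim\cR=\limsup_{\epsilon\to0}\frac{\log N(\cR,\epsilon)}{\log(1/\epsilon)}
\]
is the upper box dimension. For an $m\times m$ matrix $M$ with singular values $\sigma_1\ge\dots\ge\sigma_m$ we set
\[
J_k(M)=\sigma_1\cdots\sigma_k,\qquad J_0(M)=1,\qquad J(M)=\max_{0\le k\le m}J_k(M)=\prod_i\max\{1,\sigma_i\}.
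\]
These functions are submultiplicative. Smooth means $C^\infty$.

\section{The framework and the main results}\label{SecFrame}

Consider a smooth system
\begin{equation}\label{sys}
\dot z=F(z),\qquad z\in\Real^m,
\end{equation}
with flow $\phi_t$. The following is in force throughout.

\medskip
\noindent{\em Assumption.} The nonempty compact set $\ca$ is invariant, forward and backward, and is locally asymptotically stable for (\ref{sys}), with domain of attraction $\cD(\ca)$. $\triangleleft$

\medskip
An asymptotically stable compact set which is only forward invariant is to be replaced by its $\omega$-limit set.

\begin{definition}
A {\em hull of rate} $\lambda>0$ is a compact set $\cR$ with $\ca\subseteq\cR\subset\cD(\ca)$ for which there are $K,\delta_0>0$ such that
\begin{equation}\label{LES}
|\phi_t(z)|_{\cR}\le Ke^{-\lambda t}|z|_{\cR}\qquad\text{whenever } t\ge0,\ |z|_{\cR}\le\delta_0 .
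\end{equation}
It is {\em thin} if it is the union of $\ca$ and countably many forward trajectories. We denote by $d(\lambda)$ the infimum of $\dim\cR$ over all hulls of rate $\lambda$. By a hull of rate $0$ we mean a hull of some unspecified positive rate, so that $d(0)=\inf_{\lambda>0}d(\lambda)$. $\triangleleft$
\end{definition}

Hulls are the locally exponentially stable sets provided by \cite[Lemma 1]{MPI}. By (\ref{LES}) they are forward invariant. We call $\lambda$ {\em trivial} if $\ca$ is a finite set and is itself a hull of rate $\lambda$. In that case $d(\lambda)=0$. In every other case $d(\lambda)\ge1$ (Lemma \ref{LemTriv} in Appendix \ref{AppAux}).

Let $\cE$ be the set of ergodic invariant probability measures on $\ca$, and let $\chi_1(\mu)\ge\dots\ge\chi_m(\mu)$ be the Lyapunov exponents of $\mu\in\cE$. The strongest contraction rate and the rate of volume decay are
\[
\lambda^\star=\sup_{\mu\in\cE}\bigl(-\chi_m(\mu)\bigr),\qquad
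\rho=-\limsup_{t\to\infty}\frac1t\log\vol\phi_t(B).
\]
Here $B\subset\cD(\ca)$ is a compact neighborhood of $\ca$. Its choice is immaterial, since each such neighborhood is carried into any other in finite time. The first result, proved in Appendix \ref{AppOne}, answers our question at high rates for every attractor.

\begin{theorem}\label{ThOne}
Let $\lambda>0$ be non-trivial and satisfy $\lambda\ge\lambda^\star$. Then
\[
d(\lambda)=\max\Bigl\{1,\;m-\frac{\rho}{\lambda}\Bigr\}.
\]
This value is approached by thin hulls of rate $\lambda$ lying in any given neighborhood of $\ca$.
\end{theorem}

To deal with all rates, put
\[
H_\mu(\alpha)=\sum_{i=1}^m\Bigl(1+\frac{\chi_i(\mu)}{\alpha}\Bigr)_+
\]
and
\[
D^-(\lambda)=\sup_{\mu\in\cE}\sum_{i=1}^m\min\Bigl\{1,\Bigl(1+\frac{\chi_i(\mu)}{\lambda}\Bigr)_+\Bigr\},\qquad
D^+(\lambda)=\sup_{\mu\in\cE}\,\inf_{\alpha>\lambda}H_\mu(\alpha),
\]
with $D^-(0)=\max_\mu\#\{i:\chi_i(\mu)\ge0\}$. The second result is proved in Appendix \ref{AppTwo}.

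\begin{theorem}\label{ThTwo}
For every non-trivial $\lambda\ge0$,
\[
\max\{1,D^-(\lambda)\}\le d(\lambda)\le\max\{1,D^+(\lambda)\}.
\]
Moreover, for every $\lambda\ge0$ and $\epsilon>0$, any neighborhood of $\ca$ contains a thin hull of rate $\lambda$ with dimension at most $\max\{1,D^+(\lambda)\}+\epsilon$.
\end{theorem}

\begin{remark}\label{RemKY}
The number $D^+(0)$ is the Lyapunov dimension $d_L$ of $\ca$, understood as the supremum of the Kaplan--Yorke numbers of the ergodic measures (see \cite{Led}). Indeed, with $S_k=\chi_1+\dots+\chi_k$ and $S_0=0$,
\begin{equation}\label{Hmax}
H_\mu(\alpha)=\max_{0\le k\le m}\,(k+S_k/\alpha).
\end{equation}
Let $j$ be the largest index with $S_j\ge0$. If $j=m$, the infimum over $\alpha>0$ is $m$. Otherwise the term $k=j$ is non-increasing in $\alpha$, the term $k=j+1$ is increasing, and both realize the maximum at $\alpha=|\chi_{j+1}|$. The infimum is then $j+S_j/|\chi_{j+1}|$.
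\end{remark}

\begin{remark}
We do not determine $d(\lambda)$ when $\lambda<\lambda^\star$ and some exponent is positive, and we do not claim that the infimum is attained.
\end{remark}

\section{A brief digression about stability and attraction}\label{SecDig}

An exponential attractor satisfies $|\phi_t(z)|_{\cR}\le Ke^{-\lambda t}$ on a neighborhood of $\ca$. The extra factor $|z|_{\cR}$ in (\ref{LES}) is what a small gain argument needs. If $Ke^{-\lambda t_1}\le1/2$, Gronwall's inequality shows that, for a small input $e$, the solutions of $\dot z=F(z)+e(t)$ near a hull obey
\[
|z(t+t_1)|_{\cR}\le\tfrac12|z(t)|_{\cR}+C\sup|e| .
\]
The gain from $e$ to $|z|_{\cR}$ is therefore linear.

This factor makes the classical construction insufficient. Every point added to $\ca$ is the center of arbitrarily small balls, and the images of all these balls must be approximated by further points, which create the same obligation in turn. We therefore use a tree in which a ball may either be advanced in time or be shrunk on the spot.

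Two more difficulties stand between this tree and a sharp count. The first is that an added point brings its whole trajectory with it. To avoid losing a dimension, we approximate only up to a small shift in time and charge each point for the length of its trajectory. The shift can be given either sign, which keeps the shifts from accumulating. The second is that the largest local growth rate of volume can exceed the growth rate $-\rho$ of the volume of a neighborhood, so a worst-case count along each branch does not give Theorem \ref{ThOne}. We translate the nets at random, and bound the expected density of the points instead.

The sums $\alpha H_\mu(\alpha)=\sum_i(\alpha+\chi_i)_+$ are familiar from Thieullen's $\alpha$-entropy \cite{Thi}, where they are used to bound dimensions, and from estimation entropy \cite{LM,Kaw}. They measure the information needed to follow a trajectory with accuracy $e^{-\alpha t}$.

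\section{Applications}\label{SecApp}

\subsection{Non-hyperbolic zero dynamics}

If no exponent of $\mu$ is positive, then $H_\mu$ is non-decreasing and each of its terms is at most one. When this holds for every $\mu$, the two bounds of Theorem \ref{ThTwo} agree.

\begin{corollary}
Suppose that $\chi_1(\mu)\le0$ for all $\mu\in\cE$. Then, for every non-trivial $\lambda>0$,
\[
d(\lambda)=\max\Bigl\{1,\ \sup_{\mu\in\cE}H_\mu(\lambda)\Bigr\}.
\]
In particular, let $\ca$ be an asymptotically stable equilibrium with eigenvalues $s_1,\dots,s_m$, of which $n_c\ge1$ lie on the imaginary axis. Then $d(0)=n_c$ and
\[
d(\lambda)=\sum_{i=1}^m\Bigl(1+\frac{\operatorname{Re}s_i}{\lambda}\Bigr)_+\qquad\text{for all }\lambda>0 .
\]
\end{corollary}

In the second statement no rate is trivial, because the equilibrium is not exponentially stable. Thus no hull has smaller dimension than a center manifold. A stable mode with decay rate $a<\lambda$, on the other hand, costs only the fraction $1-a/\lambda$ of a dimension.

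\subsection{Hausdorff dimension and intersections of hulls}

The Hausdorff dimension $\dim_H$ does not see the rate at all.

\begin{corollary}
For every $\lambda>0$ there is a hull $\cR$ of rate $\lambda$ with $\dim_H\cR\le\max\{1,\dim_H\ca\}$. If $m\ge2$, there is a second hull $\cR'$ of rate $\lambda$ such that $\cR\cap\cR'=\ca$.
\end{corollary}

\begin{proof}
Any thin hull $\cR$ has the first property. If $m\ge2$, the complete trajectories meeting $\cR\setminus\ca$ form an invariant set of zero volume. By the last statement of Proposition \ref{PropTree} below, there is a hull $\cR'$ generated by $\ca$ and by points outside that set.
\end{proof}

Hence the intersection of two hulls need not be a hull. Such an intersection occurs in the proof of \cite[Proposition 2]{MPI}. It is a hull if both sets are neighborhoods of $\ca$, since nearby trajectories then enter it in uniformly bounded time.

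\subsection{Lipschitz internal models on thin hulls}

One of the designs in \cite[Section 5]{MPI} reproduces a smooth coupling term $Q(z)$ by means of the cascade
\begin{equation}\label{casc}
\dot z=F(z),\qquad\dot\xi=H\xi+GQ(z),
\end{equation}
with $H$ Hurwitz. Suppose that on a compact forward invariant neighborhood $B\subset\cD(\ca)$ of $\ca$ there is a Lipschitz map $\Psi$ whose graph is forward invariant for (\ref{casc}) and which satisfies
\begin{equation}\label{inj}
|Q(z_1)-Q(z_2)|\le\kappa|\Psi(z_1)-\Psi(z_2)| .
\end{equation}
For a compact set $E\subseteq B$, the output map of that design is
\[
\gamma_E(\xi)=\min_{z\in E}\{-Q(z)+\kappa|\xi-\Psi(z)|\}.
\]

\begin{proposition}
Under these hypotheses, let $\cR\subset\operatorname{int}B$ be a hull. Then $Q+\gamma_{\cR}\circ\Psi=0$ on $\cR$, and the graph of $\Psi|_{\cR}$ is locally exponentially stable for (\ref{casc}). If $E\subseteq\cR$ is $\epsilon$-dense in $\cR$, then $0\le\gamma_E-\gamma_{\cR}\le2\kappa\operatorname{Lip}(\Psi)\,\epsilon$.
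\end{proposition}

\begin{proof}
The first and last claims follow from (\ref{inj}) and the triangle inequality. For $z\in B$, the distance of $(z,\xi)$ from the graph of $\Psi|_{\cR}$ is bounded above and below by constant multiples of $|z|_{\cR}+|\xi-\Psi(z)|$. The first term obeys (\ref{LES}), and $e=\xi-\Psi(z)$ solves $\dot e=He$.
\end{proof}

The first two claims are the properties that \cite[Definition 1]{MPI} asks of $\cR$. The minimum may be computed over a finite grid, as in \cite{MP}. If $\cR$ is a neighborhood, an $\epsilon$-dense grid has on the order of $\epsilon^{-m}$ points. By Theorem \ref{ThTwo}, for any $d>\max\{1,d_L\}$ there is a choice of $\cR$ for which $O(\epsilon^{-d})$ points suffice.

\section{A construction of thin hulls}\label{SecCons}

Call a compact neighborhood $B\subset\cD(\ca)$ of $\ca$ {\em trapping} if $\phi_t(B)\subset\operatorname{int}B$ for all $t>0$. Sublevel sets of a Lyapunov function \cite{Wil} give arbitrarily small trapping neighborhoods. We work inside one of them and modify $F$ outside it, so that $F$ has compact support. Let $L$ be a Lipschitz constant of $F$. Then $\phi_t$ has Lipschitz constant $e^{L|t|}$, and $|F(\phi_t(x))|\le e^{L|t|}|F(x)|$.

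In this section and in the upper estimates of the appendices, $c$ stands for positive constants which depend {\em only on $m$}. Constants $C$ may depend on all the parameters fixed below.

\subsection{Covering up to a shift along a vector}

\begin{lemma}\label{LemLin}
Let $M$ be an invertible matrix, $v\in\Real^m$, and $\bar v=v/\max\{1,|v|\}$. There is a nonempty finite set $Z(M,v)\subset\Ball(0,3)$, depending in a Borel way on $(M,v)$, with
\begin{equation}\label{count}
\#Z(M,v)\,(1+|Mv|)\le c\,J(M)\,(1+|v|)
\end{equation}
and with the following property. If $|\zeta|\le2$ and $I$ is either of the intervals $[0,2]$, $[-2,0]$, there are $p\in Z(M,v)$ and $a\in I$ such that $|M(\zeta+a\bar v-p)|\le1/4$.
\end{lemma}

\begin{proof}
Let $V=\{a\bar v+\zeta':|a|\le1,\ |M\zeta'|\le1/4\}$, a symmetric convex body. Run through a fixed dense sequence in $\Ball(0,2)$, and keep a term if it does not lie in $p+V$ for any term $p$ already kept. Call the resulting set $Z_0$.

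The sets $M(p+V/2)$, $p\in Z_0$, are disjoint. Each is the $1/8$-neighborhood of a segment of length $|M\bar v|$, and so has volume at least $(1+|M\bar v|)/c$. All lie in the $1/8$-neighborhood of $M\Ball(0,5/2)$, whose volume is at most $\prod_i(5\sigma_i+1/4)\le6^mJ(M)$. Hence $\#Z_0\,(1+|M\bar v|)\le cJ(M)$. In particular $Z_0+V$ is closed, and therefore contains $\Ball(0,2)$.

Set $Z(M,v)=(Z_0+\bar v)\cup(Z_0-\bar v)$. Inequality (\ref{count}) follows from $1+|Mv|\le(1+|v|)(1+|M\bar v|)$. Finally, write $\zeta=p_0+a_0\bar v+\zeta'$ with $p_0\in Z_0$, $|a_0|\le1$ and $|M\zeta'|\le1/4$, and take $p=p_0\pm\bar v$, $a=\pm1-a_0$.
\end{proof}

\subsection{The tree}

We fix parameters in the following order.
\begin{itemize}
\item[a)] A rate $\alpha>0$ and a time $T>0$ with $\theta:=e^{-\alpha T}\le1/16$. We write $f=\phi_T$.
\item[b)] Trapping neighborhoods $B'$ and $B\subset\operatorname{int}B'$.
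\item[c)] A time $\tau>0$ with $e^{2L\tau}\le2$ and $12L\tau e^{LT}\le\theta/8$.
\item[d)] A radius $r_0>0$ so small that the $9r_0$-neighborhood of $B$ lies in $B'$ and is mapped by $f$ into $B$, and that for all $x$, all $r\le r_0$ and all $|e|\le4r$,
\begin{equation}\label{taylor}
|f(x+e)-f(x)-Df(x)e|\le\theta r/16,\qquad\det Df(x)\le2\det Df(x+e).
\end{equation}
\end{itemize}
Let $r_\ell=\theta^\ell r_0$. A {\em node} has a position $x$, a level $\ell$ and an age $k\le\ell$. It stands for the ball $\Ball(x,r_\ell)$. We attach to it
\[
M=\theta^{-1}Df(x),\qquad v=\tau F(x)/r_\ell,\qquad w=1+|v|,
\]
and call $w$ its {\em weight}. Nodes are counted with multiplicity.

Take a cubic lattice of mesh $r_0/\sqrt m$, translated by a random vector which is uniform in a cell. Independently, take independent vectors $U_0,U_1,\dots$, uniform in $\Ball(0,1)$. The {\em roots} are the lattice points within $r_0/2$ of $B$; they have level and age zero. Every point of $B$ is within $r_0/2$ of a root. A node $(x,\ell,k)$ generates the following nodes of level $\ell+1$:
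\begin{itemize}
\item its {\em refinement}, of age $k$, at the same position $x$;
\item its {\em successors}, of age $k+1$, at the positions
\[
f(x)\qquad\text{and}\qquad f\bigl(x+r_\ell(p+U_\ell)\bigr),\quad p\in Z(M,v).
\]
\end{itemize}
Each level is finite. Every successor has the form $f(x+e)$ with $|e|\le4r_\ell$. By d), all positions lie in $B'$, and those of positive age lie in $B$.

The refinement has weight at most $\theta^{-1}w$. A successor lies within $4e^{LT}r_\ell$ of $f(x)$, and $F(f(x))=Df(x)F(x)$. Its weight is therefore at most $1+|Mv|+4L\tau e^{LT}/\theta\le2(1+|Mv|)$. By (\ref{count}),
\begin{equation}\label{weights}
(\text{number of successors})\cdot2(1+|Mv|)\le c\,J(M)\,w .
\end{equation}

Let $X$ be the union of $\ca$ and the positions of all nodes. Let $W_\ell$ be the total weight of the nodes of level $\ell$.

\begin{proposition}\label{PropTree}
For every realization of the random vectors, $\cR=\bigcup_{0\le t\le T}\phi_t(X)$ is a thin hull of rate $\alpha$, contained in $B'$, and
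\begin{equation}\label{dimW}
\dim\cR\le\limsup_{\ell\to\infty}\frac{\log W_\ell}{\alpha T\ell}.
\end{equation}
Any given set of zero volume almost surely contains no node.
\end{proposition}

\subsection{Tracking, and proof of Proposition \ref{PropTree}}

\begin{lemma}\label{LemStep}
Let $x$ be the position of a node of level $\ell$, and let $|z-x|\le r_\ell$. In each of the intervals $[0,2\tau]$ and $[-2\tau,0]$ there is an $s$ such that $\phi_{T+s}(z)$ is within $r_{\ell+1}/2$ of a successor of that node.
\end{lemma}

\begin{proof}
Write $r=r_\ell$ and $z=x+r\zeta$. Lemma \ref{LemLin}, applied to $\zeta-U_\ell$, gives $p\in Z(M,v)$ and a number $a$ of the desired sign such that $|a|\le2$ and $|M(\zeta+a\bar v-p-U_\ell)|\le1/4$. Put $s=a\tau/\max\{1,|v|\}$. Then $|s|\le2\tau$, and $sF(x)=ra\bar v$ has norm at most $2r$. For $|t|\le|s|$,
\[
|\phi_t(z)-x|\le|\phi_t(z)-\phi_t(x)|+|\phi_t(x)-x|\le2r+2|t|\,|F(x)|\le6r .
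\]
Integrating (\ref{sys}) gives $\phi_s(z)=x+r(\zeta+a\bar v+\eta)$ with $|\eta|\le12L\tau\le1$. Both this point and $x+r(p+U_\ell)$ lie in $\Ball(x,4r)$. By (\ref{taylor}), their images under $f$ differ by at most
\[
\theta r/4+12L\tau e^{LT}r+2\theta r/16\le\theta r/2,
\]
as claimed.
\end{proof}

\begin{lemma}\label{LemTrack}
Let $z_0$ be within $r_n/2$ of a node of level $n$, and let $z_{i+1}=f(z_i+e_i)$ with $|e_i|\le r_{n+i}/4$. Then for each $i$ there is an $s_i\in[-2\tau,2\tau]$ such that $\phi_{s_i}(z_i)$ is within $r_{n+i}/2$ of a node of level $n+i$.
\end{lemma}

\begin{proof}
Take $s_0=0$. If the claim holds for $i$, then $z=\phi_{s_i}(z_i+e_i)$ is within $r_{n+i}$ of a node of level $n+i$, because $e^{2L\tau}\le2$. Apply Lemma \ref{LemStep}, choosing $s$ so that $ss_i\le0$. Then $s_{i+1}=s_i+s$ lies in $[-2\tau,2\tau]$, and $\phi_{T+s}(z)=\phi_{s_{i+1}}(z_{i+1})$.
\end{proof}

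The next lemma says that each single level approximates the whole tree.

\begin{lemma}\label{LemDense}
For every $x\in X$ and every $\ell\ge0$ there is an $s\in[-2\tau,2\tau]$ such that $\phi_s(x)$ is within $r_\ell/2$ of a node of level $\ell$.
\end{lemma}

\begin{proof}
If $x\in\ca$, apply Lemma \ref{LemTrack} with $n=0$, $z_0=f^{-\ell}(x)\in\ca$ and $e_i=0$.

Otherwise $x$ is the position of a node of some age $k$. Let $x_0,\dots,x_k=x$ be the positions of ages $0,\dots,k$ along its branch, and let $\ell_i$ be the level from which the step from $x_i$ to $x_{i+1}$ was made. Then $\ell_i-i$ is non-negative and non-decreasing, and
\[
x_{i+1}=f(x_i+e_i),\qquad|e_i|\le4r_{\ell_i}.
\]
We shall use that $4r_{n+1}\le r_n/4$ for all $n$.

If $k>\ell$, then $x_{k-\ell}\in B$ and $|e_{k-\ell+i}|\le4r_{i+1}\le r_i/4$. Apply Lemma \ref{LemTrack} for $\ell$ steps, with $n=0$ and $z_0=x_{k-\ell}$.

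If $k\le\ell$, put $j=\ell-k$. Let $h$ be the first index $i<k$ with $\ell_i>j+i$, and let $h=k$ if there is none. The position $x_h$ appears on the branch at a level not exceeding $j+h$. By refinement it is also the position of a node of level exactly $j+h$. For $h\le i<k$ we have $|e_i|\le4r_{j+i+1}\le r_{j+i}/4$. Apply Lemma \ref{LemTrack} for $k-h$ steps, with $n=j+h$ and $z_0=x_h$. The final level is $j+k=\ell$.
\end{proof}

\noindent{\it Proof of Proposition \ref{PropTree}.}
Since $f(X)\subseteq X$, the set $\cR$ is forward invariant. It lies in $B'$ and is the union of $\ca$ and countably many forward trajectories.

{\em Compactness.} Let $X_k$ be the set of positions of age $k$. The set $X_0$ is finite. Suppose that $X_k$ is compact, and take a convergent sequence of distinct points of $X_{k+1}$. The levels at which they are created tend to infinity, so the limit lies in $f(X_k)\subseteq X_{k+1}$. Thus every $X_k$ is compact. For fixed $n$, the perturbations in the last $n$ steps leading to a point of $X_k$ are at most $4r_{k-n}$. Hence $X_k$ approaches $f^n(B')$ uniformly as $k\to\infty$. As $n$ is arbitrary, $X_k$ approaches $\ca$. It follows that $X$ and $\cR$ are compact.

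{\em Stability.} Let $\delta=|z|_{\cR}>0$ be small, and let $\phi_{t_0}(x)$, with $x\in X$ and $t_0\in[0,T]$, be a nearest point of $\cR$. Let $\ell$ be the largest level with $e^{L(T+2\tau)}\delta\le r_\ell/4$. Then $r_\ell\le C\delta$. By Lemma \ref{LemDense}, some point $z_0=\phi_s(f(x))$ with $|s|\le2\tau$ is within $r_\ell/2$ of a node of level $\ell$. The vector $e_0=\phi_{T-t_0+s}(z)-z_0$ has norm at most $r_\ell/4$. Lemma \ref{LemTrack}, with $e_i=0$ for $i\ge1$, yields times $t_i$ such that
\[
|t_i-iT|\le T+4\tau,\qquad|\phi_{t_i}(z)|_{\cR}\le r_{\ell+i}\le Ce^{-\alpha iT}\delta\qquad(i\ge1).
\]
By forward invariance, $|\phi_{t+h}(z)|_{\cR}\le e^{Lh}|\phi_t(z)|_{\cR}$ for $h\ge0$. This covers the remaining times and gives (\ref{LES}) with rate $\alpha$.

{\em Dimension.} By Lemma \ref{LemDense}, every point of $\cR$ is within $Cr_\ell$ of an arc $\{\phi_t(y):-2\tau\le t\le T+2\tau\}$, where $y$ is the position of a node of level $\ell$. If that node has weight $w$, the arc has length at most $C|F(y)|\le Cwr_\ell$. Hence $N(\cR,r_\ell)\le CW_\ell$, which gives (\ref{dimW}).

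{\em Null sets.} We use induction on the level, for all null sets. Roots and randomly displaced successors avoid a given null set almost surely, because their (conditional) laws have densities. Refinements do not move. For the successors $f(x)$, apply the induction hypothesis to the preimage of the null set under $f$. \hfill$\triangleleft$

\section{Examples}\label{SecEx}

\subsection{The Lorenz system}

Let $\ca$ be the global attractor of
\[
\dot z_1=10(z_2-z_1),\qquad\dot z_2=28z_1-z_2-z_1z_3,\qquad\dot z_3=z_1z_2-\tfrac83z_3 .
\]
The divergence is constant, and $\rho=41/3$. The origin has the eigenvalue $-\beta$, with $\beta=(11+\sqrt{1201})/2\approx22.83$. By Leonov's formula \cite{LKKK}, the Lyapunov dimension of $\ca$ is $3-\rho/\beta\approx2.4013$; in particular no ergodic measure has a larger Kaplan--Yorke number. A measure with $-\chi_3>\beta$ would have $\chi_1+\chi_2>0$ and Kaplan--Yorke number $3-\rho/|\chi_3|$, which is too large. So $\lambda^\star=\beta$, and Theorem \ref{ThOne} gives
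\[
d(\lambda)=3-\frac{41}{3\lambda}\qquad\text{for all }\lambda\ge\frac{11+\sqrt{1201}}2 .
\]
Leonov's number, known as an upper bound for the dimension of $\ca$, is thus the exact infimum of the dimensions of the hulls of rate $\beta$.

\subsection{Stability costs more than attraction}

For $b>2$ consider
\[
\dot z_1=z_1-z_1^3,\qquad\dot z_2=\bigl((b+1)z_1^2-1\bigr)z_2-z_2^3 .
\]
The global attractor, which is the union of the bounded complete trajectories, is the H-shaped set
\[
\ca=\bigl([-1,1]\times\{0\}\bigr)\cup\bigl(\{-1,1\}\times[-\sqrt b,\sqrt b]\bigr).
\]

This one-dimensional set is itself an exponential attractor. To see this, take initial data in a bounded set, with $z_1,z_2\ge0$ by symmetry. Let $t_0\in[0,\infty]$ be the first time at which $(b+1)z_1^2\ge1/2$. We have $(z_1-1)_+\le Ce^{-2t}$ at all times, and $z_2\le Ce^{-t/2}$ for $t\le t_0$. For $t=t_0+h$ with $h\ge0$,
\[
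|z_1-1|\le Ce^{-2h},\qquad(z_2-\sqrt b)_+\le Ce^{-h},\qquad z_2\le Ce^{-t_0/2+bh}.
\]
If $h\le t/(4b+2)$, the last bound is at most $Ce^{-t/4}$. Otherwise we use the first two. In all cases $|z(t)|_{\ca}\le Ce^{-t/(4b+2)}$.

Now let $\cR$ be a hull of rate $\lambda>0$. For large $t$ let $E=[1/2,3/4]\times[0,e^{-bt}]$. Along trajectories from $E$ we have $|z_1(s)-1|\le Ce^{-2s}$ and $0\le z_2(s)\le e^{b(s-t)}$. The divergence is $(b-2)z_1^2-3z_2^2$, so its integral over $[0,t]$ is $(b-2)t+O(1)$. Therefore $\phi_t(E)$ has area at least $e^{-2t}/C$. Since $E$ is within $e^{-bt}$ of $\ca$, inequality (\ref{LES}) places $\phi_t(E)$ within $Ke^{-(b+\lambda)t}$ of $\cR$. Comparing areas gives $N(\cR,e^{-(b+\lambda)t})\ge e^{(2(b+\lambda)-2)t}/C$, and hence
\[
\dim\cR\ge2-\frac2{b+\lambda}>2-\frac2b .
\]
For large $b$, every hull is thus nearly two-dimensional, however slow its rate. Here $\cE$ consists of point masses at saddles and sinks, so $D^-(0)=1$ and the lower bound of Theorem \ref{ThTwo} is strict.

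\appendix

\section{Proof of Theorem \ref{ThOne}}\label{AppOne}

{\em Lower bound.} Let $\cR$ be a hull of rate $\lambda$ and $B$ a small compact neighborhood of $\ca$. By (\ref{LES}), $\phi_t(B)$ lies within $Ce^{-\lambda t}$ of $\cR$. Hence
\[
\vol\phi_t(B)\le C\,N(\cR,e^{-\lambda t})\,e^{-m\lambda t},
\]
and $\dim\cR\ge m-\rho/\lambda$. Lemma \ref{LemTriv} gives $\dim\cR\ge1$.

\medskip
\noindent{\em Upper bound.} Fix $\alpha>\lambda\ge\lambda^\star$. Proposition \ref{PropSub}, applied to $\log|D\phi_t(x)^{-1}|$, shows that for all large $T$ the singular values of $D\phi_T$ exceed $2\theta=2e^{-\alpha T}$ on $\ca$. Choose $B'$ so small that this remains true on $B'$, and build the tree. At every node,
\begin{equation}\label{Jdet}
J(M)=\theta^{-m}\det Df(x).
\end{equation}

We first locate the nodes. We claim that $\Ball(x,8r_k)\subseteq f^k(B')$ for every position $x$ of age $k$. For $k=0$ this follows from d). Suppose that it holds for $x$, and let $f(x+e)$ be a successor. The level is never less than the age, so $|e|\le4r_k$ and
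\[
\Ball(x+e,4r_k)\subseteq f^k(B')\subseteq B'.
\]
On this ball the diffeomorphism $f$ multiplies lengths by at least $2\theta$. Its image therefore contains $\Ball(f(x+e),8r_{k+1})$, which proves the claim.

Next we bound their density. For a Borel set $E$, let $\nu_{\ell,k}(E)$ be the expected total weight of the nodes of level $\ell$ and age $k$ with position in $E$. Let $\beta_{\ell,k}$ be the least constant with $\nu_{\ell,k}\le\beta_{\ell,k}\vol$; it is zero unless $0\le k\le\ell$. The lattice is uniformly translated and the weights of the roots are bounded, so $\beta_{0,0}<\infty$. We claim that
\begin{equation}\label{rec}
\beta_{\ell+1,k}\le\theta^{-1}\beta_{\ell,k}+c\,\theta^{-m}\beta_{\ell,k-1}.
\end{equation}
Refinements account for the first term. By (\ref{weights}) and (\ref{Jdet}), the successors of the form $f(x)$ contribute to $\nu_{\ell+1,k}(E)$ at most
\[
c\,\theta^{-m}\int_{f^{-1}(E)}\det Df\;d\nu_{\ell,k-1}\le c\,\theta^{-m}\beta_{\ell,k-1}\vol E .
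\]
For the other successors, condition on the nodes of level $\ell$, which are independent of $U_\ell$. The density of $f(x+r_\ell(p+U_\ell))$ at a point $f(y)$ vanishes unless $|y-x|\le4r_\ell$, and is at most $c\,r_\ell^{-m}/\det Df(y)$. By (\ref{weights}), (\ref{Jdet}) and (\ref{taylor}), the random successors of a node of weight $w$ at $x$ have together an expected weight density at $f(y)$ of at most
\[
c\,\theta^{-m}\,w\,r_\ell^{-m}\,\mathbf 1_{\{|y-x|\le4r_\ell\}} .
\]
Summing over the nodes of age $k-1$ and taking expectations gives at most
\[
c\,\theta^{-m}r_\ell^{-m}\,\nu_{\ell,k-1}\bigl(\Ball(y,4r_\ell)\bigr)\le c\,\theta^{-m}\beta_{\ell,k-1}.
\]
This proves (\ref{rec}).

By the definition of $\rho$, we have $\vol f^k(B')\le C2^ke^{-\rho kT}$. Since $\nu_{\ell,k}$ is carried by $f^k(B')$, inequality (\ref{rec}) yields
\[
\mathbb E\,W_\ell\le\beta_{0,0}\sum_{k=0}^\ell\binom\ell k\theta^{-(\ell-k)}(c\,\theta^{-m})^k\vol f^k(B')\le C\,\Theta^\ell,
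\qquad\Theta=e^{\alpha T}+2c\,e^{(m\alpha-\rho)T}.
\]
Thus $\sum_\ell W_\ell(2\Theta)^{-\ell}$ is almost surely finite. By Proposition \ref{PropTree}, almost every realization gives a thin hull of rate $\alpha$, hence of rate $\lambda$, with
\[
\dim\cR\le\frac{\log(2\Theta)}{\alpha T}.
\]
Because $c$ does not depend on $T$, the right side tends to $\max\{1,m-\rho/\alpha\}$ as $T\to\infty$. Letting $\alpha$ decrease to $\lambda$ finishes the proof, since $B'$ can be taken inside any given neighborhood of $\ca$. \hfill$\triangleleft$

\section{Proof of Theorem \ref{ThTwo}}\label{AppTwo}

\subsection{The upper bound}

We begin with an estimate which uses the same $\alpha$ for all measures.

\begin{lemma}\label{LemConst}
For all $\alpha,\epsilon>0$, any neighborhood of $\ca$ contains a thin hull of rate $\alpha$ with dimension at most $\max\{1,\sup_\mu H_\mu(\alpha)\}+\epsilon$.
\end{lemma}

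\begin{proof}
Let $\Omega_T=\max_{x\in\ca}J(e^{\alpha T}D\phi_T(x))$. By Propositions \ref{PropOse} and \ref{PropSub}, $T^{-1}\log\Omega_T$ tends to $\alpha\sup_\mu H_\mu(\alpha)$. Given $T$, choose $B'$ so small that $J(e^{\alpha T}D\phi_T)\le2\Omega_T$ on $B'$. By (\ref{weights}), $W_{\ell+1}\le(e^{\alpha T}+c\,\Omega_T)W_\ell$. Apply (\ref{dimW}) with $T$ large.
\end{proof}

In $D^+(\lambda)$ each measure has its own $\alpha$. We obtain this freedom by a change of time. If $\max\{1,D^+(\lambda)\}\ge m$, any thin hull of rate $\lambda$ will do. Otherwise fix a non-integer $d$ with $\max\{1,D^+(\lambda)\}<d<m$. With $k$ ranging over $0,\dots,m$, put
\[
\alpha_-(\mu)=\max\Bigl\{\lambda,\ \max_{k<d}\frac{S_k(\mu)}{d-k}\Bigr\},\qquad
\alpha_+(\mu)=\min_{k>d}\frac{-S_k(\mu)}{k-d}.
\]
By (\ref{Hmax}), the conditions $\alpha>\lambda$ and $H_\mu(\alpha)<d$ hold exactly when $\alpha_-(\mu)<\alpha<\alpha_+(\mu)$. Hence $\alpha_-(\mu)<\alpha_+(\mu)$ for every $\mu\in\cE$. For $x\in\ca$ define
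\[
a_t(x)=\max\Bigl\{\lambda t,\ \max_{k<d}\frac{\log J_k(D\phi_t(x))}{d-k}\Bigr\},\qquad
b_t(x)=\min_{k>d}\frac{-\log J_k(D\phi_t(x))}{k-d}.
\]
The families $a_t$ and $-b_t$ are subadditive, with growth rates $\alpha_-(\mu)$ and $-\alpha_+(\mu)$. Proposition \ref{PropSub}, applied to $a_t-b_t$, gives a time $t_1>0$ with $a_{t_1}<b_{t_1}$ on $\ca$. Choose a bounded smooth function $g$ on $\Real^m$ such that
\[
\inf g>\lambda,\qquad a_{t_1}<t_1g<b_{t_1}\quad\text{on }\ca .
\]
A growth rate is the infimum of the finite-time averages, so $\bar g_\mu=\int g\,d\mu$ lies strictly between $\alpha_-(\mu)$ and $\alpha_+(\mu)$. Therefore $H_\mu(\bar g_\mu)<d$ for all $\mu\in\cE$.

The vector field $F/g$ has the same trajectories as $F$, traversed in the time $\tilde t=\int_0^tg(\phi_s(z))\,ds\ge t\inf g$. Its ergodic measures on $\ca$ are $g\mu/\bar g_\mu$, $\mu\in\cE$, with exponents $\chi_i(\mu)/\bar g_\mu$. Indeed, at an equilibrium the Jacobian is divided by $g$. For any other ergodic measure, both linearized flows preserve the line spanned by $F$, have exponent zero along it, and induce the same maps on the quotient at corresponding times, while $\tilde t/t\to\bar g_\mu$.

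Lemma \ref{LemConst}, applied to $F/g$ with $\alpha=1$, now gives a thin hull of rate $1$ for $F/g$ with dimension at most $d+\epsilon$, in any given neighborhood of $\ca$. It is a thin hull of rate $\inf g>\lambda$ for $F$. Since $d$ can be taken arbitrarily close to $\max\{1,D^+(\lambda)\}$, the upper bound follows, including the case $\lambda=0$.

\subsection{The lower bound}

By Lemma \ref{LemTriv}, and because $D^-(\lambda)\ge D^-(0)$, it suffices to show that $\dim\cR\ge D^-(\lambda)$ for every hull $\cR$ of rate $\lambda>0$. Fix $\mu\in\cE$. Let $k$ be the number of its exponents greater than $-\lambda$, which we may assume positive, and let $S=\sum_{i\le k}\min\{\chi_i,0\}$. We must prove that
\begin{equation}\label{goal}
\dim\cR\ge k+S/\lambda .
\end{equation}
We shall exhibit a $k$-parameter family of trajectories whose end points at time $n$ fill a $k$-dimensional volume of about $e^{Sn}$. To rule out excessive folding we use Taylor polynomials and B\'ezout's inequality, a device borrowed from Yomdin \cite{Yom}.

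{\em Coordinates.} Take $x\in\ca$ and a basis $e_1,\dots,e_m$ as in Proposition \ref{PropOse}. For integers $j\ge0$ let $a_i(j)=|D\phi_j(x)e_i|$, and let $P_j$ be the matrix with unit columns $D\phi_j(x)e_i/a_i(j)$. Then $|\det P_j|=e^{o(j)}$, so $|P_j^{-1}|=e^{o(j)}$. In the coordinates $z=\phi_j(x)+P_ju_j$, the time-one map reads
\begin{equation}\label{loc}
u_{j+1}=\Delta_ju_j+G_j(u_j),\qquad\Delta_j=\operatorname{diag}\bigl(a_i(j+1)/a_i(j)\bigr),
\end{equation}
with $G_j(0)=0$ and $DG_j(0)=0$. Uniformly in $j,l\le n$, we have $a_i(j)/a_i(l)=e^{\chi_i(j-l)+o(n)}$, and the derivatives of $G_j$ of any fixed order are bounded by $e^{o(n)}$ on the unit ball.

{\em A boundary value problem.} Given $p\in\Real^k$, set $p_i=0$ for $i>k$. We seek a solution $u=(u_0,\dots,u_n)$ of (\ref{loc}) whose $i$th component equals $p_i$ at time $n$ if $\chi_i>0$, and at time $0$ otherwise. With these boundary conditions, the linear equation $u_{j+1}=\Delta_ju_j+h_j$ has a unique solution $u=\Lambda p+\Gamma h$. Each component is integrated in a direction of time in which it does not grow exponentially. Hence $\Lambda$ and $\Gamma$ have norm at most $e^{o(n)}$, when sequences carry the supremum norm. The nonlinear problem is
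\begin{equation}\label{fix}
u=\Lambda p+\Gamma G(u),\qquad G(u)=(G_j(u_j))_{j<n}.
\end{equation}

Fix $\delta>0$ and an integer $q\ge\max\{2,\lambda/\delta\}$. Let $\hat G$ be obtained by replacing each $G_j$ with its Taylor polynomial of degree $q$ at $0$. Let $n$ be large, and let $p$ range over the ball $Y\subset\Real^k$ of radius $e^{-3\delta n}$ about the origin. On the ball $|u|\le e^{-2\delta n}$, both $\Gamma G$ and $\Gamma\hat G$ have Lipschitz constant at most $e^{-\delta n}$, and they differ by at most $e^{-2(q+1)\delta n+o(n)}\le e^{-q\delta n}$. So both $u\mapsto\Lambda p+\Gamma G(u)$ and $u\mapsto\Lambda p+\Gamma\hat G(u)$ are contractions of that ball into itself. Let $u(p)$ be the fixed point of the first, which solves (\ref{fix}). Let $\hat u(p)$ be the $q$th iterate of the second, started from $0$. Then
\begin{equation}\label{approx}
|u(p)-\hat u(p)|\le3e^{-q\delta n}\le3e^{-\lambda n}.
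\end{equation}
Moreover $\hat u$ is a polynomial in $p$ of degree at most $q^q$, with linear part $\Lambda p$.

{\em Volume.} Let $\Pi(p)\in\Real^k$ consist of the first $k$ components of $\hat u_n(p)$. The matrix $D\Pi(0)$ is diagonal, with entry $1$ if $\chi_i>0$ and $a_i(n)/a_i(0)$ otherwise. Thus $\det D\Pi(0)=e^{Sn+o(n)}$. The polynomial $\det D\Pi$ has degree bounded independently of $n$. By scaling and the equivalence of norms in finite dimension, the mean of $|\det D\Pi|$ over $Y$ is at least $|\det D\Pi(0)|/C$, with $C$ independent of $n$. By B\'ezout's inequality, no point has more than $q^{qk}$ preimages at which $D\Pi$ is invertible. The area formula now gives
\[
\vol\nolimits_k\Pi(Y)\ge e^{(S-3k\delta)n+o(n)}.
\]

On the other hand, $\phi_n(x)+P_nu_n(p)$ is the image under $\phi_n$ of a point close to $x\in\ca$. It therefore lies within $Ce^{-\lambda n}$ of $\cR$. By (\ref{approx}) and the bound on $P_n^{-1}$, the set $\Pi(Y)$ is covered by $N(\cR,e^{-\lambda n})$ balls of radius $e^{-\lambda n+o(n)}$. Comparing volumes,
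\[
N(\cR,e^{-\lambda n})\ge e^{(k\lambda+S-3k\delta)n+o(n)}.
\]
Letting $n\to\infty$ and then $\delta\to0$ proves (\ref{goal}). \hfill$\triangleleft$

\section{Auxiliary results}\label{AppAux}

The first two statements are standard. We record them in the form used above.

\begin{proposition}[Oseledets \cite{Ose}]\label{PropOse}
Let $\mu\in\cE$. For $\mu$-almost every $x$ and every $k$, $t^{-1}\log J_k(D\phi_t(x))\to S_k(\mu)$ as $t\to\infty$, and there is a basis $e_1,\dots,e_m$ of $\Real^m$ such that $t^{-1}\log|D\phi_t(x)e_i|\to\chi_i(\mu)$.
\end{proposition}

\begin{proposition}[Schreiber \cite{Sch}, Sturman and Stark \cite{SS}]\label{PropSub}
Let $a_t(x)$ be continuous on $[0,\infty)\times\ca$ and subadditive, that is, $a_{t+s}(x)\le a_t(x)+a_s(\phi_t(x))$. Its growth rate
\[
\bar a(\mu)=\lim_{t\to\infty}\frac1t\int a_t\,d\mu=\inf_{t>0}\frac1t\int a_t\,d\mu
\]
satisfies
\[
\lim_{t\to\infty}\frac1t\max_{x\in\ca}a_t(x)=\max_{\mu\in\cE}\bar a(\mu).
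\]
\end{proposition}

The maximum is attained because $\bar a$ is upper semicontinuous on the compact set of invariant probability measures and is the average of its values on ergodic components.

\begin{lemma}\label{LemTriv}
If a hull $\cR$ has $\dim\cR<1$, then $\cR=\ca$ and $\ca$ is finite.
\end{lemma}

\begin{proof}
A set of dimension less than one is totally disconnected. Being forward invariant, $\cR$ then consists of equilibria. These lie in $\cD(\ca)$, hence in $\ca$. Cover $\ca$ by finitely many closed balls contained in $\cD(\ca)$. The $\omega$-limit set of each ball is a connected subset of $\ca$, hence a single point, and it contains every equilibrium in the ball.
\end{proof}

\end{document}
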